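# Source Seeking with Thin Unicycle Swarms: A Sharp Threshold for Wrapping the Heading Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the accuracy of a source-seeking swarm of planar constant-speed unicycles depends on the anisotropy $\chi$ of its formation. In the algorithm of Acuaviva, Garcia de Marina and Jimenez, robots of speed $u$ turn at $k$ times their heading error, and the gain in the convergence proof diverges with $\chi$. We show that the true dependence is decided by the angle $\Delta$ at which the heading error is reduced by $2\pi$. With the usual wrapped error, $\Delta=\pi$, a swarm with a common initial heading has ultimate error at least $\chi u/(200k)$ on every radial signal. This order is exact, and it persists for every $\Delta<3\pi/2$ from an open set of initial positions. For $\Delta\ge3\pi/2$, which includes the original algorithm, the dependence disappears. Given a smooth single-peaked signal, a starting point and an accuracy, one gain and one deadline serve all non-degenerate formations. This holds while the solution is defined, provided that the robots start with a common heading or with root-mean-square radius at least $2\pi u/k$.

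## I. Introduction

A robot swarm can locate the maximum of a scalar field by comparing the readings of its members. In a real mission the swarm may have to stretch to pass an obstacle, or may lose members and be left with a poor shape. It is therefore useful to know what a poor shape costs.

Acuaviva, Garcia de Marina and Jimenez [1] steer constant-speed unicycles along an ascending direction that is available for any non-degenerate formation. They prove that, for each formation, a large enough gain brings the centroid close to the source. Tracing their constants gives a gain that grows at least as $\chi^2$, where $\chi$ is the condition number of the formation's covariance. To avoid a discontinuity, they let the heading error run over the real line, and they present this as a formal device.

In this work, we show that this device determines how far their theorem can be improved. Suppose that the heading error is reduced by $2\pi$ whenever its magnitude reaches $\Delta$. If $\Delta<3\pi/2$, the gain must grow linearly with $\chi$, even for a Gaussian signal, because a thin swarm can lock into a zigzag that carries it away from the source. If $\Delta\ge3\pi/2$, then the gain, the accuracy and the arrival time can all be bounded independently of $\chi$. This needs no convexity of the signal. It needs a common initial heading, or a formation that is long compared with $u/k$.

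In the literature, circular formations are used to estimate the gradient [2]. Generic formations of single integrators are treated in [3], under a size condition that degenerates with $\chi$, and a distributed version appears in [4]. Guiding-field controllers either feed forward the rotation rate of the field [5] or dominate it with the gain [1], [6]. For thin formations this rate has no uniform bound, so our proof does not keep the heading error small. From [1] we take the observation that heading differences decay exponentially, whatever the command.

Continuous feedback on a lifted angle is usually associated with the drawback of unwinding [7]. Memoryless discontinuous feedback can be held at the antipode by measurement noise, and hysteresis is the standard remedy [8]. Our trap involves no noise, and it survives any hysteresis narrower than a quarter turn. Back-and-forth motion about a target is also discussed in [9], through the stability of straight paths, and the value of remembering total turning is familiar from the Pledge maze algorithm [10]. We are not aware of an earlier lower bound in terms of $\chi$, or of an earlier guarantee that is uniform in $\chi$.

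## II. The steering problem

### A. Preliminaries and Problem Formulation

We use the model of [1] in the plane.

**Definition II.1.** A *signal* is a twice differentiable function $\sigma:\mathbb R^2\to(0,\infty)$ that tends to zero at infinity, satisfies $|\nabla\sigma|\le K$ and $\|H_\sigma\|\le M$, and has its maximum $r^*$ as its only critical point. It is *radial* if it depends only on $|r-r^*|$.

The robots obey $\dot r_i=u\,m(\alpha_i)$, where $m(\alpha)=(\cos\alpha,\sin\alpha)$. Let $r_c=(x,y)$ be their centroid, let $z_i=r_i-r_c$, and put
$$P=\frac1N\sum_{i=1}^N z_iz_i^T,\qquad \rho=\sqrt{\operatorname{tr}P},\qquad D=\max_i|z_i|.$$

**Definition II.2.** The geometry is *non-degenerate* if $P$ is invertible. Its *anisotropy* is $\chi=\lambda_{\max}(P)/\lambda_{\min}(P)$.

Up to a positive factor, the ascending direction of [1] and its measured approximation are
$$L=P\,\nabla\sigma(r_c),\qquad \hat L=\frac1N\sum_{i=1}^N\sigma(r_i)z_i .$$
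As in the main theorem of [1], the guiding vector is $L$ unless stated otherwise.

**Problem II.3.** Determine how the *ultimate error* $E=\limsup_{t\to\infty}|r_c(t)-r^*|$, and the time needed to approach the source, depend on the gain and on $\chi$.

### B. The reset angle

Let $\theta(t)\in\mathbb R$ be an argument of the guiding vector. The control law is
$$\dot\alpha_i=-k(\alpha_i-\theta),\qquad \alpha_i(0)-\theta(0)\in(-\pi,\pi].\tag{1}$$
Write $\alpha=\frac1N\sum_i\alpha_i$ and $\delta=\alpha-\theta$. It remains to say which argument is used.

**Definition II.4.** The law has *reset angle* $\Delta\in(\pi,\infty]$ if $\theta$ varies continuously, except that it jumps by $\pm2\pi$ when $\delta$ reaches $\pm\Delta$. It has reset angle $\Delta=\pi$, and is called *wrapped*, if $\delta\in(-\pi,\pi]$ at all times.

The system in [1] is the case $\Delta=\infty$. If the robots have a common initial heading, they keep a common heading, $P$ is constant, and $\delta$ is the error of each robot.

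Solutions are absolutely continuous and satisfy (1) almost everywhere. Where the guiding vector vanishes, $\theta$ may be restarted in any locally bounded measurable way with $|\delta|\le\Delta$. We do, however, stop a solution if $L$ vanishes away from the source. This requires exactly collinear robots perpendicular to the gradient, so it cannot happen to a non-degenerate swarm with a common heading. A solution is *complete* if it is defined for all $t\ge0$, and statements about $E$ refer to complete solutions.

The natural length scale is
$$\ell=u/k .$$
In the proofs we measure length in units of $\ell$ and time in units of $1/k$, so that $u=k=1$. The letter $C$ denotes absolute constants.

**Lemma II.5.** *If, on an open time interval, the guiding vector is non-zero and turns at a rate at most $\nu k$ with $\nu<\pi$, then $\theta$ is continuous there.*

*Proof.* Between jumps, $\frac{d}{dt}|\delta|\le-|\delta|+\nu$, so $|\delta|$ cannot rise to $\Delta$. For the wrapped law, $\delta$ cannot stay at $\pi$ either, since the heading would then turn at rate $\pi>\nu$. ∎

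## III. Accuracy results

### A. Small reset angles

In this subsection $\sigma$ is radial, the geometry is non-degenerate, and the robots have a common initial heading. We put the source at the origin and the $x$-axis along the major axis of $P$. Then $L$ is a positive multiple of $-(\chi x,y)$.

The proofs share a construction. Suppose that $|y|\le w\chi$ from some time on, and fix $h>0$. We call $\{|x|\le h\}$ the *layer*. An *excursion* is a maximal time interval outside the layer that begins at $|x|=h$. Outside the layer, the signed angle $\zeta$ from the inward horizontal direction to $L$ satisfies $\tan|\zeta|=|y|/(\chi|x|)$. Hence
$$|\zeta|\le\frac w{|x|}\le\psi:=\frac wh,\qquad |\dot\zeta|\le\nu:=\frac1{\chi h}+\frac w{h^2}.\tag{2}$$

Assume that $\nu<\pi$. By Lemma II.5, the angle $\gamma=\delta+\zeta$ is continuous outside the layer, and
$$\frac{d}{dt}|x|=-\cos\gamma,\qquad \dot y=\pm\sin\gamma,\qquad \dot\gamma=-\gamma+\zeta,\tag{3}$$
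with a fixed sign on each excursion. An excursion starts with $\cos\gamma\le0$. After changing the signs of $\gamma$ and $\zeta$ if necessary, its initial angle is therefore $\gamma_0\in[\pi/2,\Delta+\psi]$.

If $\Delta+\psi<3\pi/2$, excursions cannot accumulate in finite time. Indeed, at an accumulation time we would have $|x|=h$ and $\dot x=0$. This forces $|\delta|$ to be close to $\pi/2$ nearby, so that $|x|$ is strictly concave there.

**Lemma III.1.** *If the centroid stays in the layer during $[t_0,t]$ and $|\dot\alpha|\le\Delta$, then $|\dot y(t)|\ge|\dot y(t_0)|-2\Delta h$.*

*Proof.* Let $s\in[t_0,t]$ be the last time at which $\dot x=0$, so that $|\dot y(s)|=1$, or let $s=t_0$ if there is none. On $[s,t]$ the coordinate $x$ is monotone and $|\ddot y|\le\Delta|\dot x|$. Hence $\dot y$ changes by at most $2\Delta h$. ∎

We can now show that the wrapped law never lets a thin swarm settle near the source.

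**Theorem III.2.** *For a radial signal, a common initial heading and $\Delta=\pi$, every complete solution satisfies*
$$E\ge\frac{\chi\,\ell}{200}.$$
*Thus accuracy $\epsilon$ requires $k\ge\chi u/(200\epsilon)$.*

*Proof.* Since $\frac d{dt}(r_c\cdot\dot r_c)\ge1-\pi|r_c|$, we always have $E\ge1/\pi$. This settles the case $\chi\le60$. Let $\chi>60$, and suppose that $E<\chi/200$. Take $w=1/200$ and $h=1/20$, so that $\psi=0.1$ and $\nu<\pi$. By (3), every stay outside the layer is finite.

We claim that $\gamma>\pi/6$ throughout each excursion. While $\gamma\ge\pi/6$, it decreases at a rate between $\gamma-0.1$ and $\gamma+0.1$. The outward distance travelled is therefore at most
$$\int_{\pi/2}^{\pi+0.1}\frac{-\cos\gamma}{\gamma-0.1}\,d\gamma\le\int_0^{\pi/2+0.1}(0.68-0.216s)\sin s\,ds<0.498,$$
where the convex factor has been bounded by a line. If $\gamma$ reached $\pi/6$, then by Jensen's inequality the inward distance would be at least
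$$\int_{\pi/6}^{\pi/2}\frac{\cos\gamma}{\gamma+0.1}\,d\gamma\ge\frac{1/2}{5\pi/6-\sqrt3+0.1}>0.507 .$$
The excursion would already have ended, which proves the claim. In particular, every excursion ends with $|\dot y|>1/2$.

There is a time at which the centroid is in the layer with $|\dot y|\ge1/2$. Otherwise it would eventually stay in the layer with $|\dot x|>1/2$, which is impossible. From that time until the next excursion, Lemma III.1 gives
$$|\dot y|\ge\tfrac12-\tfrac\pi{10}>0.18 .$$
Since $0.18>\sin0.1$, that excursion has $\gamma_0<\pi$. During it, $\pi/6<\gamma\le\gamma_0$, so $|\dot y|>0.18$ still holds, and it ends with $|\dot y|>1/2$.

By induction, $|\dot y|>0.18$ at all later times. Hence $|y|\to\infty$, a contradiction. ∎

One may try to remove this effect by reshaping the steering function, or by adding hysteresis. The next two results limit both remedies. Their proofs are in the Appendix.

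**Theorem III.3.** *Replace the wrapped law by $\dot\alpha=-kf(\delta)$ with $\delta\in(-\pi,\pi]$. Assume that $f$ is odd and continuous on $(-\pi,\pi)$, that $0<f(\delta)\le\delta$ on $(0,\pi)$, and that $|f(\pi)|\le\pi$. For a radial signal, a common initial heading and $\chi\ge\chi_0(f)$, every complete solution satisfies $E\ge\frac1{10}\ell\ln\chi$.*

This includes $f=\sin$ and saturated proportional laws.

**Theorem III.4.** *For each $\Delta\in(\pi,3\pi/2)$ there are $c,Y,\chi_0>0$ with the following property. For a radial signal, a common initial heading and $\chi\ge\chi_0$, every complete solution with*
$$|y(0)|\ge|x(0)|+Y\ell,\qquad |r_c(0)|\le\chi\ell$$
*satisfies $E\ge c\chi\ell$.*

### B. Large reset angles

From $\Delta=3\pi/2$ onwards, the anisotropy has no cost. The following result holds for all signals, and none of its bounds involves $\chi$ or $N$.

**Theorem III.5.** *There is an absolute constant $C$ with the following property. Let $\Delta\in[3\pi/2,\infty]$, let $\sigma$ be a signal, and let $0<s_0<s_1<\sigma(r^*)$. Put*
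$$B=\{s_0\le\sigma\le s_1\},\qquad g=\min_B|\nabla\sigma|,\qquad R=\operatorname{diam}B .$$
*Suppose that*
$$CM\ell\le g,\qquad \min\{\sigma(r_c(0)),s_1\}>s_0+CK\ell .\tag{4}$$
*Consider any non-degenerate swarm that has a common initial heading or satisfies $\rho(0)\ge2\pi\ell$. Then*
$$\sigma(r_c(t))\ge s_1-CK\ell\tag{5}$$
*at every time $t\ge T:=C(R+\ell)s_1/(ug\ell)$ at which the solution is defined.*

Given a starting point and $\epsilon>0$, choose $s_0$ small, $s_1$ close to $\sigma(r^*)$, and then $k$ large. Inequality (5) then gives $|r_c-r^*|<\epsilon$ for all these swarms at once.

The proof in [1] needs the initial deformation to be small compared with the *width* of the formation. Here it is compared only with the *length*.

For radial signals no condition on the gain is needed, and we obtain upper bounds that match Theorems III.2 and III.4.

**Corollary III.6.** *Let $\sigma$ be radial with $r^*=0$, and let a non-degenerate swarm have a common initial heading. For all $k>0$ and $\Delta\ge\pi$,*
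$$|r_c(t)|\le|r_c(0)|+C\chi\ell,\qquad E\le C\chi\ell .$$
*If $\Delta\ge3\pi/2$, both bounds hold with $\chi$ replaced by $1$.*

The uniformity also holds for the direction that the robots actually measure, if the formation is symmetric.

**Corollary III.7.** *Let a non-degenerate swarm have a common initial heading and two perpendicular axes of symmetry. Then Theorem III.5 holds with $\hat L$ as the guiding vector, with $\ell$ replaced by $\ell+D$ in (4) and (5).*

The proofs are in the Appendix. The idea is that a thin swarm is commanded almost along its major axis, and the sense in which the command reverses reveals on which side the signal grows. The real-valued angle records this sense, so each U-turn moves the swarm towards that side.

## IV. Examples

### A. Round swarms on elongated signals

Take $P$ proportional to the identity and $\sigma=\exp(-\chi x^2-y^2)$. The guiding vector is now the exact gradient direction, and the closed loop is the one studied in Section III-A. Theorems III.2–III.4 therefore apply unchanged. Thus, correcting $L$ by $P^{-1}$ does not make wrapping harmless.

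### B. Exact tracking is slow

It is suggested in [1] that the rotation rate of $L$ could be fed forward. With exact feedforward and headings initially aligned with $L$, the centroid follows an integral curve of $L$ at speed $u$. This destroys the uniform deadline of Theorem III.5.

Let $\sigma_0$ be a signal that equals $y$ plus a constant on $[-10,10]^2$. Let $\varphi$ be a smooth cutoff supported in that square and equal to $1$ on $[-9,9]^2$. Put
$$\sigma_n=\sigma_0+n^{-2}\varphi(x,y)\,x\sin ny,\qquad P\propto\operatorname{diag}(n^3,1).$$
For large $n$ these are signals with the same source, and the constants of Theorem III.5 can be chosen independently of $n$.

Inside $[-9,9]^2$, the integral curve through the origin satisfies
$$\frac{dx}{dy}=\frac{n\sin ny}{1+(x/n)\cos ny},\qquad\text{so}\qquad \left|\frac{dx}{dy}-n\sin ny\right|\le2|x| .$$
Gronwall's inequality gives $|x|\le2e<9$ for $0\le y\le1/2$. This piece of the curve therefore has length at least $\int_0^{1/2}n|\sin ny|\,dy-9\ge n/4$ for large $n$.

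Exact tracking thus takes time at least $\chi^{1/3}/(4u)$ on this family. Law (1), with $\Delta=\infty$ and a fixed gain, arrives in bounded time.

## V. Conclusions

For rigid planar swarms on radial signals, the worst-case ultimate error is of order $\chi u/k$ when the reset angle is below $3\pi/2$, and at most of order $u/k$ from $3\pi/2$ onwards. In the second regime, the convergence theorem of [1] holds with a gain and a deadline that do not depend on how thin the formation is, under the initial conditions of Theorem III.5.

All results assume noise-free readings, and the constants have not been optimised. We have not determined whether the logarithm in Theorem III.3 is attained, or whether Corollary III.7 has an analogue without symmetry.

## VI. Appendix

We prove the upper bounds first, since the proof of Theorem III.4 uses Corollary III.6.

### A. Proofs for Section III-B

Assume that the swarm has a common initial heading or that $\rho(0)\ge2\pi$. As observed in [1], law (1) gives $\alpha_i-\alpha=b_ie^{-t}$. Resets do not affect this identity, because $\theta$ is shared. The root mean square $b$ of the $b_i$ is at most $\pi$, and
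$$\dot\alpha=\theta-\alpha,\qquad|\dot r_c-m(\alpha)|\le be^{-t},\qquad\frac1N\sum_i|\dot z_i|^2\le b^2e^{-2t}.\tag{6}$$
In particular $\rho\ge\rho(0)-b\ge b$.

Identify $\mathbb R^2$ with $\mathbb C$, and put $Z=\sum z_i^2/\sum|z_i|^2$. Then
$$Pp=\tfrac12\rho^2(p+Z\bar p),\qquad|\dot Z|\le4be^{-t}/\rho\le4e^{-t}.$$
Choose the axes so that the final value of $Z$ is a real number $\kappa\in[0,1]$. Then $|Z-\kappa|\le\beta^2$, where $\beta(t)=2e^{-t/2}$.

**Proposition VI.1.** *Let $\mu=10^{-4}$. Suppose that on $[t_0,t_1]$ the guiding vector is a positive multiple of $Pp\ne0$, where $p(t)=(p_x,p_y)$ is Lipschitz and*
$$0<g\le|p|\le K,\qquad|\dot p|\le\mu|p| .$$
*Let $S$ be a $K$-Lipschitz function on the plane, of class $C^1$ near the trajectory, with*
$$\partial_xS(r_c)=p_x,\qquad|\partial_yS(r_c)-p_y|\le|p|/8 .$$
*Write $S_j=S(r_c(t_j))$, and let $R$ bound the diameter of the trajectory on $[t_0,t_1]$. If $\theta$ is continuous, or if $\Delta\ge3\pi/2$, then*
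$$S_1\ge S_0-CK,\qquad t_1-t_0\le C\ln(2+|\delta(t_0)|)+C(1+R)\frac{|S_1-S_0|+K}{g}.$$

*Proof.* Write $p=Ge^{i\phi}$. Since $p\cdot Pp>0$, we can choose $\phi$ with $|\theta-\phi|<\pi/2$, and it jumps only when $\theta$ does. Put $\eta=\alpha-\phi$. Between resets,
$$|\dot\phi|\le\mu,\qquad|\dot G|\le\mu G,\qquad|\dot\alpha+\eta|\le2,\qquad|\dot\eta+\eta|\le2.\tag{7}$$

*Step 1: resets.* Let $3\pi/2\le\Delta<\infty$. A reset requires $|\eta|>\Delta-\pi/2\ge\pi$, and it leaves
$$|\eta|<|\Delta-2\pi|+\pi/2\le\Delta-\pi/2 .$$
By (7), $|\eta|$ decreases whenever it exceeds $2$. Hence there is at most one reset, and only if $\Delta\le|\delta(t_0)|+\pi$. Treating the two pieces separately, we may assume that $\theta$ is continuous.

*Step 2: unwinding.* While $|\eta|\ge4$ we have $\frac d{dt}|\eta|\le-|\eta|/2$. This phase is thus an initial interval of length at most $2\ln(2+|\delta(t_0)|)$, on which $\int dt/|\eta|\le1/2$. By (7),
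$$\frac d{dt}\frac{e^{i\alpha}}{\eta}=-ie^{i\alpha}+O\!\left(\frac1{|\eta|}\right).$$
Integrating and using (6), we see that the net displacement in this phase is at most $C$. Afterwards $|\eta|\le4$ and $|\dot\alpha|\le6$.

Discard this phase and the next $30$ units of time, which changes $S$ by at most $CK$. Let $J$ be the remaining interval. If it is empty, we are done.

*Step 3: location of the heading.* Let $I_x$ be the interval of the form $[j\pi-\frac\pi2,j\pi+\frac\pi2]$ that contains $\phi$, and $I_y$ the one of the form $[j\pi,(j+1)\pi]$. Put $d_x=\operatorname{dist}(\alpha,I_x)$ and $d_y=\operatorname{dist}(\alpha,I_y)$.

On $J$ and during the preceding $10$ units of time we have $\beta\le\mu$. The angle $\theta$ is an argument of $e^{i\phi}+Ze^{-i\phi}$, a vector that lies within $\beta^2$ of
$$v=(1+\kappa)\cos\phi+i(1-\kappa)\sin\phi .$$
If $|\cos\phi|\ge\beta$, then $|v|\ge\beta$, and $v$ has an argument between $\phi$ and the nearest multiple of $\pi$. In this case $\theta$ is within $2\beta$ of that argument, and $\cos\theta$ has the sign of $\cos\phi$. If $|\cos\phi|<\beta$, then $\phi$ is within $2\beta$ of the midpoint of $I_y$. Since $|\theta-\phi|<\pi/2$, it follows that
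$$\operatorname{dist}(\theta,I_y)\le2\beta,\qquad\theta\in I_x\ \text{ if }|\cos\phi|\ge\beta,\tag{8}$$
and that $|\theta-j\pi|\le|\phi-j\pi|+2\beta$ whenever $|\phi-j\pi|\le1$.

For $t\in J$, equation (6) shows that $\alpha(t)$ is within $6e^{-10}$ of a weighted average of $\theta$ over $[t-10,t]$. On this window $\phi$ varies by at most $10\mu$. Consequently, on $J$,

- (i) $d_x\le|\eta|\le\pi/2+0.01$;
- (ii) $|\alpha-j\pi|\le|\phi-j\pi|+0.01$ whenever $|\phi-j\pi|\le\pi/6$;
- (iii) $d_y\le0.02$, and hence $d_y\le2|\sin\alpha|$.

For (iii), use (ii) if $\phi$ meets a multiple of $\pi$ in the window, and use (8) otherwise.

*Step 4: gains and losses.* We have $|p_x\cos\alpha|+|p_y\sin\alpha|\ge\frac12G|\sin\alpha|$. This is clear if $|\sin\phi|\ge1/2$, and it follows from (ii) otherwise. The negative parts of $p_x\cos\alpha$ and $p_y\sin\alpha$ are at most $|p_x|d_x$ and $|p_y|d_y$. Therefore
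$$p\cdot m(\alpha)\ge\tfrac12G|\sin\alpha|-2|p_x|d_x-2|p_y|d_y .\tag{9}$$
We bound both losses in terms of $A=\int_JG|\sin\alpha|\,dt$.

The function $F=|p_y|d_y\le K$ is Lipschitz, because $I_y$ changes only when $p_y=0$. Where $F>0$, (8) gives $\dot d_y\le-d_y+2\beta$. Hence $\dot F\le\mu Gd_y-F+2K\beta$ almost everywhere, and (iii) yields
$$\int_J|p_y|d_y\,dt\le2\mu A+CK.\tag{10}$$

For the other loss, put $q=\max\{|\cos\phi|-\beta,0\}$. Then $|\dot q|\le2\mu$ and $|p_x|d_x\le Gqd_x+2K\beta$. Consider a maximal interval $(s,s+\lambda)$ in $J$ on which $qd_x>0$. There $I_x$ is constant, and (8) gives $\dot d_x\le-d_x$.

If $s$ is the left end of $J$, this interval contributes at most $2K$ to $\int Gqd_x\,dt$. Otherwise $q(s)=0$, since $d_x$ cannot grow from zero. With $\lambda_1=\min\{\lambda,1\}$, we then have
$$\int_s^{s+\lambda}Gqd_x\,dt\le\int_0^\lambda G(s)e^{\mu t}\cdot2\mu t\cdot2e^{-t}\,dt\le16\mu\,G(s)\lambda_1^2 .$$

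On the same interval, $|\sin\alpha|=|\cos d_x|\ge\frac12|d_x-\pi/2|$. Moreover, $d_x$ decreases at a rate at least $1$ while $d_x\ge1$. Hence $|d_x-\pi/2|\ge\lambda_1/4$ on at least half of $(s,s+\lambda_1)$, and $G\ge G(s)/2$ there. This gives
$$\int_s^{s+\lambda}G|\sin\alpha|\,dt\ge G(s)\lambda_1^2/32 .$$
Summing over the intervals, we obtain
$$\int_J|p_x|d_x\,dt\le512\mu A+CK.\tag{11}$$

By (6) and the hypothesis on $S$,
$$\frac d{dt}S(r_c)\ge p\cdot m(\alpha)-\tfrac18G|\sin\alpha|-\pi Ke^{-t}.$$
Since $\frac12-\frac18-1028\mu>\frac14$, inequalities (9)–(11) give
$$S_1-S_0\ge A/4-CK.\tag{12}$$
This proves the first assertion.

*Step 5: duration.* Measure $x$ from a point of the trajectory, so that $|x|\le R$. Then
$$\frac d{dt}(x\cos\alpha)\ge\cos^2\alpha-6R|\sin\alpha|-\pi e^{-t}\ge1-(1+6R)|\sin\alpha|-\pi e^{-t}.$$
Hence $|J|\le2R+\pi+(1+6R)A/g$. Together with (12), Step 2 and $g\le K$, this proves the second assertion. ∎

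*Proof of Theorem III.5.* On any time interval spent in $B$, apply the proposition with $S=\sigma$ and $p=\nabla\sigma(r_c)$. The first condition in (4) ensures that $|\dot p|\le\mu|p|$ in the scaled units. In the original units, $\sigma(r_c)$ therefore drops by at most $CK\ell$ during a stay in $B$. By the second condition in (4), it never reaches $s_0$.

If the centroid starts in $B$, then $|\delta(0)|\le\pi$ and the duration bound show that it reaches the level $s_1$ by time $T$. Here we use $g\ell\le K\ell\le s_1$. Every later stay in $B$ begins at the level $s_1$, which gives (5). ∎

*Proof of Corollary III.6.* Take $S=-|r|$, $p=-r_c/|r_c|$ and $g=K=1$. Let $R_0=1/\mu$ if $\Delta\ge3\pi/2$, and $R_0=\chi/\mu$ otherwise. On $\{|r_c|>R_0\}$ we have $|\dot p|\le\mu$. In the second case $L$ turns there at a rate at most $\chi/|r_c|\le\mu$, so $\theta$ is continuous by Lemma II.5.

By the proposition, $|r_c|$ increases by at most $C$ during each stay in this region, and each stay is finite. Hence $|r_c|\le\max\{|r_c(0)|,R_0\}+C$ and $E\le R_0+C$. ∎

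*Proof of Corollary III.7.* Use the symmetry axes as coordinates, with $x$ along the major one, and write $z_i=(a_i,c_i)$. Then $P$ is diagonal. Pairing each robot with its mirror image gives
$$\hat L_x=\frac1N\sum_ia_i^2\cdot\frac12\int_{-1}^1\partial_x\sigma\big(r_c+(sa_i,c_i)\big)\,ds,$$
and similarly for $\hat L_y$. Thus $\hat L=Pp$ with $p=(\partial_xS,\partial_yS')$, where $S$ and $S'$ are averages of translates of $\sigma$ by vectors of length at most $D$.

It follows that $|p-\nabla\sigma|\le2MD$, $|\partial_yS-p_y|\le2MD$ and $|S-\sigma|\le KD$. Also, $p$ is $2M$-Lipschitz in $r_c$ and $|p|\le2K$. Under the modified conditions (4), the proposition applies in $B$ with $g/2$ and $2K$ in place of $g$ and $K$. We conclude as in Theorem III.5. ∎

### B. Proofs for Section III-A

*Proof of Theorem III.3.* Suppose that eventually $|r_c|\le R:=\frac1{10}\ln\chi$. Take $w=R/\chi$ and $h=w^{1/3}$, so that $h$, $\psi$ and $\nu$ are all $o(\chi^{-3/10})$. Equations (3) now hold with $\dot\gamma=-f(\gamma-\zeta)$ wherever $|\delta|<\pi$. Excursions do not accumulate, for the same reason as before.

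Outside the layer and for large $\chi$, $|\delta|$ decreases at a rate at least $\frac12\min_{[\pi/4,3\pi/4]}f$ while it lies in $[\pi/4,3\pi/4]$. Before this phase $|x|$ increases at a rate at least $2/3$, and after it $|x|$ decreases at a rate at least $2/3$. So each stay outside the layer lasts at most $3R+C_f$.

When $|x|$ is maximal in an excursion, we may take $\gamma=\pi/2$. From then on $\gamma\le\pi/2$, and $\dot\gamma\ge-\gamma-\psi$ while $\gamma\ge0$. Until the excursion ends, we therefore have
$$\gamma\ge\tfrac\pi2e^{-3R-C_f}-\psi .$$
Hence $|\dot y|\ge2v_0$ on this part of the excursion, where $v_0=c_f\chi^{-3/10}$ for some $c_f>0$.

By Lemma III.1, $|\dot y|\ge v_0$ during the next stay in the layer. Since $v_0>\psi$, the next excursion starts with $\gamma_0\in[\pi/2,\pi-v_0]$. Then $\delta\in(0,\pi)$, so $\gamma$ decreases to $\pi/2$ and $|\dot y|$ increases meanwhile.

As in Theorem III.2, there is a time in the layer with $|\dot y|\ge2v_0$, and induction gives $|\dot y|\ge v_0$ from then on. This contradicts $|r_c|\le R$. ∎

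*Proof of Theorem III.4.* Define the *tilt* $\tau=1-|\dot y|$, and set
$$\tau_*=\frac{1+\sin\Delta}4,\qquad h=\min\Big\{10^{-4},\frac{\tau_*^2}{240}\Big\},\qquad w=h^2,$$
$$n=\lceil32/\tau_*^2\rceil+4,\qquad Y=6n+8 .$$
Note that $0<\tau_*<1/4$, because $\pi<\Delta<3\pi/2$. We have $\psi=h$, and $\nu\le2$ for large $\chi$.

Suppose that $E<w\chi$. Let $t_0$ be the last time at which $|y|\ge w\chi$, or $t_0=0$ if there is none. Corollary III.6 gives $|x|\le C\chi$ at all times. In both cases, for large $\chi$,
$$|y(t_0)|\ge Y+\ln(1+|x(t_0)|),\qquad|y(t)|\le w\chi\quad(t\ge t_0).\tag{13}$$
From now on we consider only times $t\ge t_0$.

*Step 1: short and long excursions.* At time $t$ after the start of an excursion, (3) gives $|\gamma-\gamma_0e^{-t}|\le h$. For $t\ge2$ this implies $\cos\gamma\ge0.7$, so the excursion lasts less than $5$. Throughout it, $\gamma\ge\frac\pi2e^{-5}-h>0.01$, and $\gamma$ decreases. It therefore ends with $\gamma\in(0.01,\pi/2]$. By Lemma III.1, $\tau$ grows by at most $10h$ during a stay in the layer, so $|\dot y|>0.008$ during the stay that follows.

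Call an excursion *short* if $\gamma_0<\pi$, and *long* otherwise. A short excursion preserves the sign of $\dot y$, and one with $\gamma_0>\pi$ reverses it. Since $\gamma_0\le\Delta+h$, a long excursion starts with $\tau\ge4\tau_*-h$.

On a short excursion put $a=\gamma-\pi/2$. Then $\tau=1-\cos a$, $|\dot a|\le4$, and
$$\frac d{dt}\Big(\tau+\frac\pi2|x|\Big)=-a\sin a+\zeta\sin a .$$
Let $a_0$ and $\tau_0$ be the initial values. Since $a$ passes from $a_0$ to $0$,
$$\int a\sin a\,dt\ge\frac14\int_0^{a_0}(1-\cos a)\sin a\,da=\frac{\tau_0^2}8 .$$
So $\tau\le\tau_0+5h$ throughout the excursion, and $\tau\le\tau_0-\tau_0^2/8+5h$ at its end.

Now consider a stay in the layer that begins with tilt $\tau$ and is followed by a short excursion. During this cycle the tilt never exceeds $\tau+15h$, and its final value satisfies
$$\tau'\le\tau-\frac{\tau^2}8+15h\le\tau-\frac{\tau^2}8+\frac{\tau_*^2}{16}.\tag{14}$$

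*Step 2: a small tilt is a trap.* Suppose that $\tau\le\tau_*$ at some time in the layer. Then the next excursion, if there is one, is short, and by (14) it ends with $\tau\le\tau_*$. By induction, $\tau\le2\tau_*<1/2$ at all later times, which contradicts (13).

Hence $\tau>\tau_*$ whenever the centroid is in the layer. Since $|\dot x|\ge\tau$, each stay there lasts at most $2h/\tau_*\le1$.

*Step 3: the trap is reached.* If $|x(t_0)|>h$, consider the initial stay outside the layer. After two units of time, $|x|$ decreases at a rate at least $0.7$. By (2) and (3), this stay changes $y$ by at most
$$\int|\gamma|\,dt\le\frac{3\pi}2+\int|\zeta|\,dt\le\frac{3\pi}2+2h+\frac w{0.7}\ln\frac{|x(t_0)|+2}h\le6+\ln(1+|x(t_0)|).$$
The next $n$ excursions and the stays that precede them take time at most $6n$. By (13), $y$ keeps its sign throughout this period.

Suppose that one of these excursions, other than the last, ends with $y\dot y<0$. During the following stay in the layer, the vertical components of the heading and of $L$ have the same strict sign. Hence $\delta$, which starts in $(-\pi,\pi)$, cannot reach $\pm\pi$. The next excursion thus has $\gamma_0<\pi+h$ and $|\sin\gamma_0|>0.008$. It is therefore short, and it again ends with $y\dot y<0$.

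It follows that a long excursion, other than the first excursion, must start with $y\dot y>0$. It ends with $y\dot y<0$, and all the remaining ones are short. So among excursions $2,\dots,n$ at most one is long, and more than $16/\tau_*^2$ consecutive ones are short.

By (14) and Step 2, each of these lowers the final tilt by at least $\tau_*^2/16$. This is impossible, since $0\le\tau\le1$. Hence $E\ge w\chi$, which proves the theorem with $c=w$. ∎
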